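# Local Dependence Defeats Low-Degree Learning of AC⁰ Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

AC⁰ functions are close to polynomials of polylogarithmic degree whenever their inputs are mutually independent. This is shown to fail already for unbiased inputs whose dependency graph has maximum degree three. Under one such distribution, generated by an AC⁰ circuit, an AC⁰ function has almost no correlation with any polynomial of degree below $cn^{1/3}/\log n$, for a constant $c>0$. For AC⁰ distributions with unrestricted dependence the degree can be raised to $n^{1-\delta}$, using circuits whose depth depends on $\delta$. The bounds are unconditional. They concern low-degree and correlation-based methods, not all learning algorithms.

## 1 INTRODUCTION

Linial, Mansour, and Nisan [LMN89] learned AC⁰ functions under the uniform distribution by estimating their low-degree Fourier coefficients. Furst, Jackson, and Smith [FJS91] extended the method to independent biased inputs. They also proposed a version for arbitrary distributions: orthonormalize the low-degree monomials with respect to the distribution, estimate the coefficients of the target, and take the sign. They asked for which distributions this works. In particular they asked about *AC⁰ distributions*, those which an AC⁰ circuit generates from uniform bits.

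There are now many positive answers. Blais, O'Donnell, and Wimmer [BOW10] treat general product distributions. Feng, Yang, Yu, and Zhang [FYYZ26] treat graphical models with efficient local samplers. Chandrasekaran, Gaitonde, Moitra, and Vasilyan [CGMV26] treat a wide range of high-temperature models. These results suggest that the method should tolerate any dependence which is sufficiently local.

The known counterexamples fit that picture. Feldman and Kothari [FK15] showed that OR requires degree $\Omega(\sqrt n)$ under a symmetric distribution. Bogdanov et al. [BDF+22], building on [BIVW16], gave two distributions, generated by small decision trees, which agree on every $\Omega(\sqrt n)$ coordinates but are distinguished by OR. Their result already implies that some AC⁰ distribution requires degree $\Omega(\sqrt n)$ for small constant error. In these examples all the variables depend on one another through a common weight or bias.

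In this paper we show that locality is not enough. We measure it by a *dependency graph*, as in the Lovász Local Lemma: any two sets of variables with no edge between them are exactly independent. We prove the following.

- There is an AC⁰ distribution on unbiased bits, with a dependency graph of maximum degree three, under which an AC⁰ function has all but $1/n$ of its spectrum above degree $\Omega(n^{1/3}/\log n)$. This is our main result (Theorem 2).
- If each vertex may hold a logarithmic number of bits, such examples exist on every bounded-degree graph of rapid growth. A ball of polylogarithmic radius with $m$ vertices forces degree $\Omega((m/\log m)^{1/3})$ (Theorem 1).
- Even when the dependency graph is known and has degree three, a learner which sees only approximate correlations with the target needs $2^{n^{\Omega(1)}}$ of them, or accuracy $2^{-n^{\Omega(1)}}$ (Theorem 3).
- For general AC⁰ distributions, degree $n^{1-\delta}$ may be required, for every fixed $\delta>0$ (Theorem 4). The proposed algorithm then needs a basis of nearly exponential size.

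We do not settle whether some other method learns AC⁰ quickly under every distribution.

After the definitions we construct the locally dependent distribution. We then prove a lemma which turns hidden information into a statement about spectra, and derive Theorems 1 to 3. A separate construction gives Theorem 4. We close with a comparison to the positive results and some questions.

## 2 DEFINITIONS AND NOTATION

Target functions map $\{0,1\}^n$ to $\{1,-1\}$. For a set $A$ of coordinates, $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$. The uniform distribution is $U$. An inequality between distributions, such as $q\ge(1-\epsilon)p$, is meant pointwise. Logarithms are to base 2.

AC⁰ circuits have constant depth and polynomial size. We use the standard facts that they can compare integers, compute any function of $O(\log n)$ bits, and add polylogarithmically many integers (see [Vol99]).

A graph $G$ is a *dependency graph* for random variables $(X_v)$ if $(X_v)_{v\in A}$ is independent of $(X_v)_{v\in B}$ whenever $A$ and $B$ are disjoint and no edge joins them. Mutual independence is the case of the empty graph. Adding edges preserves the property.

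For a distribution $q$ let $\|g\|_q^2=E_q[g^2]$. Write $f^{\le k}$ for the orthogonal projection of $f$, in this norm, onto the polynomials of degree at most $k$. This is the polynomial which the algorithm of [FJS91] estimates. Its squared norm is the sum of the squared low-order coefficients of $f$ in the Gram–Schmidt basis.

We call $f$ *$(k,\theta,\eta)$-flat* under $q$ if
$$\|f^{\le k}-\theta\|_q^2\le\eta .$$
In other words, polynomials of degree $k$ see almost nothing of $f$ except its mean. Flatness at degree $k$ implies flatness at every smaller degree. In the theorems $\theta$ is a fixed dyadic rational in $[0,1)$, and implied constants may depend on it.

## 3 A LOCALLY DEPENDENT DISTRIBUTION WITH A HIDDEN PHASE

### 3.1 RATIONALE

Let $N\ge4$ be a power of two and let $s$ be uniform in $\mathbf Z_N$. Suppose we are given many noisy copies $s+u$, where the noise terms are independent with law
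$$\nu(u)=\frac{1-\cos(2\pi u/N)}{N}=\frac2N\sin^2\frac{\pi u}{N}.$$
This law has only the frequencies $0$ and $\pm1$. Hence $k$ copies see only frequencies up to $k$ in $s$, and reveal nothing about its parity when $k<N/2$. On the other hand $\nu(0)=0$. With enough copies, $s$ is the one residue which never occurs, and a shallow circuit can find it. The resulting function is a cyclic relative of the one-in-a-box function of Minsky and Papert [MP69].

The copies all depend on $s$, so their dependency graph is complete. But the construction commutes with translation. We may therefore give each copy its own independent origin, and publish the differences between origins along the edges of a shallow tree. A circuit undoes the translations by adding along paths. A similar use of published differences, modulo 2, appears in [AIK09].

Formally, let $T$ be a rooted tree with $m$ vertices. For each vertex $v$ choose $y_v$ uniformly from $\mathbf Z_N$ and $u_v$ according to $\nu$, all independently. Let $s=y_{\rm root}$, and put
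$$c_v=y_v+u_v,\qquad a_v=y_v-y_{{\rm parent}(v)},$$
where $a_v$ is defined for vertices other than the root. Vertex $v$ holds the block
$$X_v=\big(c_v,\ (a_w)_{w\text{ a child of }v}\big),$$
written in binary. The input to be classified is $X=(X_v)$.

### 3.2 PROPERTIES OF THE DISTRIBUTION

**Lemma 1** *The tree $T$ is a dependency graph for $(X_v)$. This remains true if $\nu$ is replaced by any other law.*

**Proof:** The pair $(y_w,u_w)$ is used only in the blocks of $w$ and its parent. Two disjoint sets of vertices with no edge between them therefore use disjoint sets of these independent pairs. □

Let $A_v$ be the sum of $a_w$ over the non-root vertices $w$ on the path from the root to $v$. Then $y_v=s+A_v$, so
$$c_v-A_v=s+u_v. \tag{1}$$
The map $y\mapsto(s,a)$ is a bijection. Thus $s$, the $a_v$, and the $u_v$ are mutually independent, and $s$ and the $a_v$ are uniform.

**Lemma 2** *Let $\ell$ divide $N$. Any set of fewer than $N/\ell$ bits of $X$ is independent of $s\bmod\ell$.*

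**Proof:** The bits are determined by the whole vector $a$ together with $(c_v)_{v\in K}$, for some $K$ with $|K|<N/\ell$. By (1), the probability of given values of these variables, conditioned on $s$, is
$$N^{-(m-1)}\prod_{v\in K}\nu(c_v-A_v-s).$$
As a function of $s$ this is a linear combination of the characters $e^{2\pi ijs/N}$ with $|j|\le|K|$. Such a character averages to zero over each residue class modulo $\ell$ unless $N/\ell$ divides $j$. Only $j=0$ survives, so every class gives the same average. □

Call $z\in\mathbf Z_N$ *missing* if $c_v-A_v\ne z$ for all $v$.

**Lemma 3** *Except with probability at most $Ne^{-8m/N^3}$, the set of missing residues is $\{s\}$. If $m$ and $N$ are polynomial in $n$ and $T$ has height polylogarithmic in $n$, this set is computed by an AC⁰ circuit.*

**Proof:** By (1), $s$ is always missing. For $u\ne0$ we have $|\sin(\pi u/N)|\ge2/N$, so $\nu(u)\ge8/N^3$. Hence $s+u$ is missing with probability at most $e^{-8m/N^3}$, and a union bound gives the first claim. For the second, each $c_v-A_v$ is a sum of polylogarithmically many integers, and "$z$ is missing" is an AND of $m$ comparisons. □

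## 4 THE FLATNESS LEMMA

The probabilities $\nu(u)$ are in general irrational, so a circuit with fair coins can only approximate them. Closeness in total variation would not suffice for us, because a polynomial may be enormous on a rare event. We use pointwise domination instead.

**Lemma 4 (Flatness Lemma)** *Let $x$ have distribution $p$, and let $t\in\{1,-1\}$ be a jointly distributed label with mean $\theta$. Suppose that $\epsilon\le1$ and*

1. *$t$ is independent of every set of $k$ bits of $x$;*
2. *$\Pr[f(x)\ne t]\le\epsilon$;*
3. *$q\ge(1-\epsilon)p$.*

*Then $f$ is $(k,\theta,13\sqrt\epsilon)$-flat under $q$.*

**Proof:** Let $g$ have degree at most $k$. By the first condition $t-\theta$ is orthogonal to $g-\theta$, so $E[(t-g)^2]\ge1-\theta^2$. By the second, $E[(t-f)^2]\le4\epsilon$. The triangle inequality gives $\|f-g\|_p^2\ge1-\theta^2-4\sqrt\epsilon$, and the third condition then gives
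$$\|f-g\|_q^2\ge1-\theta^2-5\sqrt\epsilon. \tag{2}$$

The total variation distance between $p$ and $q$ is at most $\epsilon$, so $|E_q[f]-\theta|\le4\epsilon$. Therefore
$$\|f-\theta\|_q^2=1-2\theta E_q[f]+\theta^2\le1-\theta^2+8\epsilon .$$
Taking $g=f^{\le k}$ in (2) and applying the Pythagorean theorem,
$$\|f^{\le k}-\theta\|_q^2=\|f-\theta\|_q^2-\|f-f^{\le k}\|_q^2\le13\sqrt\epsilon.\qquad\square$$

With $\theta=0$, flatness says that the low-order spectrum has total weight at most $\eta$. One might still hope that the sign of this tiny projection predicts $f$. The case $\theta>0$ removes that hope.

Suppose $f$ is $(k,\theta,\eta)$-flat and the learner finds an estimate $g$ with $\|g-f^{\le k}\|_q^2\le\eta'$. Then $\|g-\theta\|_q^2\le2(\eta+\eta')$, so $g$ is positive except with probability $2(\eta+\eta')/\theta^2$. Also $E_q[f]=E_q[f^{\le k}]\le\theta+\sqrt\eta$. Hence
$$\Pr_q[{\rm sign}(g)\ne f]\ \ge\ \frac{1-\theta-\sqrt\eta}{2}-\frac{2(\eta+\eta')}{\theta^2}. \tag{3}$$
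For a small fixed $\theta$, and $\eta,\eta'$ tending to zero, this is close to $1/2$. The algorithm fails even when it is handed the exact coefficients.

## 5 LOWER BOUNDS UNDER LOCAL DEPENDENCE

### 5.1 GRAPHS WITH A LARGE BALL

**Theorem 1** *Let $G$ be a graph of bounded degree on $n$ vertices. Suppose that $m$ vertices lie within distance $\log^{O(1)}n$ of some vertex, where $m$ is sufficiently large. Then there is an AC⁰ distribution $q$, with a block of $O(\log m)$ bits at each vertex and with dependency graph $G$, under which some AC⁰ function is $(k,\theta,m^{-2})$-flat for*
$$k=\Omega\big((m/\log m)^{1/3}\big).$$

**Proof:** Let $T$ be a breadth-first tree of the ball. Let $N$ be the largest power of two with $2N^3\log N\le m$. Then $N=\Theta((m/\log m)^{1/3})$ and $m\le N^4$. Let $p$ be the distribution of Section 3, with independent uniform blocks outside the ball.

Choose a constant power of two $\ell$ and a set $B\subseteq\mathbf Z_\ell$ with $1-2|B|/\ell=\theta$. Put $t=-1$ exactly when $s\bmod\ell\in B$. Put $f(X)=-1$ exactly when some missing residue lies in $B$ modulo $\ell$. By Lemma 3, $f$ is an AC⁰ function and
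$$\Pr[f(X)\ne t]\le Ne^{-16\log N}\le N^{-22}.$$
By Lemma 2, $t$ is independent of every $k=N/\ell-1$ bits.

Now round each $\nu(u)$ down to a multiple of $N^{-30}$, and give the leftover mass to $u=1$. The new law $\nu'$ is generated from $30\log N$ fair bits and satisfies $\nu'\ge(1-N^{-27})\nu$. Let $q$ be defined like $p$, with $\nu'$ in place of $\nu$. It is an AC⁰ distribution, it has dependency graph $G$ by Lemma 1, and
$$q\ge(1-mN^{-27})p\ge(1-N^{-22})p .$$
Lemma 4 applies with $\epsilon=N^{-22}$, and $13N^{-11}\le m^{-2}$. □

Thus polylogarithmic degree can suffice for all such distributions on a bounded-degree graph only if every ball of polylogarithmic radius has polylogarithmic size. Expanders and complete binary trees violate this condition.

### 5.2 REDUCING THE DEGREE TO THREE

At the level of individual bits, the distribution just constructed has a dependency graph of degree $O(\log m)$. We lower the degree by spreading each bit along a path.

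**Lemma 5** *Let the bits $x_i$ have a dependency graph $H$ of maximum degree at most $\Delta$, where $\Delta\ge2$. Using fresh randomness, replace each $x_i$ by $\Delta$ bits, its shares, which are uniform subject to having parity $x_i$. Then the shares have a dependency graph of maximum degree three, determined by $H$ and $\Delta$. Any $\Delta-1$ shares are independent and unbiased.*

**Proof:** Join the shares of each $x_i$ in a path. For each edge $ij$ of $H$, join one share of $x_i$ to one share of $x_j$, using no share twice. The resulting graph has maximum degree at most three.

If a set $A$ meets some path in a nonempty proper subset, then $E[\chi_A]=0$. This proves the last claim.

For the first claim it suffices to show that
$$E[\chi_{A\cup B}]=E[\chi_A]\,E[\chi_B] \tag{4}$$
whenever $A$ and $B$ are disjoint with no edge between them. Applying (4) to all subsets of two such sets gives their independence.

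If $A\cup B$ meets some path in a nonempty proper subset, then so does $A$ or $B$, and both sides of (4) vanish. Otherwise $A\cup B$ is a union of whole paths. Each path is connected, so it lies entirely in $A$ or entirely in $B$. Thus $\chi_A=\chi_I(x)$ and $\chi_B=\chi_J(x)$ for disjoint sets $I,J$ of original coordinates. An edge of $H$ between $I$ and $J$ would give an edge between $A$ and $B$. So there is none, and (4) follows. □

**Theorem 2** *For all large $n$ there are an AC⁰ distribution $q$ on $\{0,1\}^n$ and an AC⁰ function $f$ such that*

1. *$q$ has a dependency graph of maximum degree three;*
2. *the bits are unbiased and $\Omega(\log n)$-wise independent;*
3. *$f$ is $(k,\theta,1/n)$-flat under $q$ for $k=\Omega(n^{1/3}/\log n)$.*

**Proof:** Carry out the construction of Theorem 1 on a complete binary tree with $m$ vertices. Join two bits if they lie in the same block or in adjacent blocks. This is a dependency graph of degree at most $\Delta=\Theta(\log m)$. Apply Lemma 5, obtaining $O(m\log^2m)$ shares. Choose $m=\Theta(n/\log^2n)$ so that there are at most $n$ of them, and pad with independent fair bits. The first two claims follow.

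Sharing and recovering a bit involve only parities of $O(\log n)$ bits, so the generator and the target remain in AC⁰.

The hypotheses of Lemma 4 also survive. Any $k$ shares are a randomized function of at most $k$ original bits. The error of the target is unchanged. Domination is preserved when the same randomized map is applied to $p$ and $q$. Hence $f$ is $(k,\theta,m^{-2})$-flat, with $k=\Omega((m/\log m)^{1/3})=\Omega(n^{1/3}/\log n)$ and $m^{-2}\le1/n$. □

### 5.3 OTHER FEATURES

A learner might estimate the correlations of $f$ with functions other than monomials. A *correlation query* with tolerance $\tau$ names any $\phi:\{0,1\}^n\to[-1,1]$ and receives a number within $\tau$ of $E_q[f\phi]$. We consider learners which have no other access to $f$ or $q$. The proof below uses random translations, as in the pattern matrix method [She11].

**Theorem 3** *For all large $n$ there are a number $N=\Theta(n^{1/4}/\sqrt{\log n})$, a graph $G$ of maximum degree three, and a family of pairs $(q,f)$ with the following properties. Each $q$ has dependency graph $G$ and each $f$ is an AC⁰ function. For any learner making at most $2^{N/4}$ correlation queries with tolerance $\tau=2^{-N/5}$, and a random pair from the family, with probability $1-o(1)$ there are valid answers on which its hypothesis has error at least $(1-\tau)/2$.*

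**Proof:** Use the exact law $\nu$ on a binary tree with $m=N^4$ vertices and logarithmic height. Let $t=(-1)^s$, and let $f=-1$ exactly when some odd residue is missing. By Lemma 3, $\Pr[f\ne t]\le Ne^{-8N}$.

Regard $X=(a,c)$ as an element of the group $\Gamma=\mathbf Z_N^{2m-1}$. For $\kappa\in\Gamma$, let $q_\kappa$ be the distribution of the shares of $X+\kappa$, padded as in Theorem 2. Let $f_\kappa$ recover $X$ and apply $f$. There are $O(N^4\log^2N)$ shares, and the graph given by Lemma 5 is the same for every $\kappa$.

Consider a character $\psi$ of $\Gamma$, with frequency $\beta_v$ at $c_v$. By (1), $E[t\,\psi(X)]$ is a product of expectations over $s$, over $a$, and over the separate $u_v$. The factor from $u_v$ is $1$ if $\beta_v=0$, is $-1/2$ if $\beta_v=\pm1$, and is zero otherwise. The factor from $s$ vanishes unless $\sum_v\beta_v\equiv N/2\pmod N$. A nonzero product thus has at least $N/2$ factors equal to $-1/2$, and so
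$$|E[t\,\psi(X)]|\le2^{-N/2}.$$

Given a query $\phi$, let $\bar\phi:\Gamma\to[-1,1]$ be its average over the sharing and padding. Put $\Phi(\kappa)=E[t\,\bar\phi(X+\kappa)]$. Parseval's identity gives $E_\kappa[\Phi(\kappa)^2]\le2^{-N}$. So for all but a $2^{-N/2}$ fraction of $\kappa$,
$$|E_{q_\kappa}[f_\kappa\phi]|\le2^{-N/4}+2Ne^{-8N}\le\tau. \tag{5}$$

Fix the learner's coins and answer every query with zero. Its queries and its hypothesis then do not depend on $\kappa$. By a union bound, (5) holds for all of them with probability $1-o(1)$. In that event the answers are valid and the hypothesis has correlation at most $\tau$ with the target. □

## 6 GENERAL AC⁰ DISTRIBUTIONS

### 6.1 OVERVIEW

Without a restriction on dependence the degree can be made nearly linear. Bun and Thaler [BT17] proved such a bound for worst-case approximation of AC⁰, and Sherstov and Wu [SW19] proved one for sign representation. We follow the amplification strategy of [BT17]: encode each bit by weights which are usually small, and store the weights as a short list. Our additional task is to generate the hard distribution in AC⁰. We do so by filling each position of the list through rejection sampling.

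A *scheme with exponent $\gamma$* consists, for each large $M$, of distributions $p_0,p_1,q_0,q_1$ on $\{0,1\}^R$ and a decoder $F:\{0,1\}^R\to\{0,1\}$. We require parameters
$$R=M^{2-\gamma+o(1)},\qquad k=M^{2-2\gamma+o(1)},\qquad \epsilon=O(M^{-10}),$$
with $k\ge1$, such that for $b=0,1$:

1. $p_0$ and $p_1$ have the same marginal on every $k$ coordinates;
2. $\Pr_{p_b}[F\ne b]\le\epsilon$;
3. $q_b\ge(1-\epsilon)p_b$;
4. $q_b$ is an AC⁰ distribution and $F$ is computed in AC⁰.

There is a scheme with exponent 1. Take $R=M$ and $k=1$, and let $p_b=q_b$ be uniform subject to $x_1\oplus x_2=b$. We will show that the exponent can always be multiplied by $2/3$.

### 6.2 ANALYSIS OF THE AMPLIFICATION

The weights come from Špalek's dual polynomial for OR [Spa08].

**Lemma 6** *For every $d\ge2$ there are distributions $\mu_0,\mu_1$ on $\{0,\ldots,d^2\}$ with equal moments up to order $d$, such that $\mu_0(0)=\Omega(1)$ and $\mu_1(0)=0$. Both satisfy $E[e^{w/4d}]\le1+5/\sqrt d$, and their nonzero probabilities are at least $2^{-O(d\log d)}$.*

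**Proof:** Let $S=\{j^2:0\le j\le d\}\cup\{2\}$, and for $w\in S$ put
$$\lambda(w)=\prod_{z\in S,\ z\ne w}(w-z)^{-1}.$$
Since $|S|=d+2$, Lagrange interpolation gives $\sum_w\lambda(w)w^j=0$ for $0\le j\le d$. Let $\mu_0$ be proportional to $|\lambda|$ on the points where $\lambda$ has the sign of $\lambda(0)$, and let $\mu_1$ be proportional to $|\lambda|$ on the others. The two normalizing constants are equal, and the moments agree.

We have $|\lambda(0)|=1/(2\,d!^2)$, and for $1\le j\le d$,
$$\frac{|\lambda(j^2)|}{|\lambda(0)|}=\frac{4\,d!^2}{|j^2-2|\,(d+j)!\,(d-j)!}\le\frac{4e^{-j^2/2d}}{|j^2-2|}.$$
These ratios have a bounded sum. Also $|\lambda(2)|$ is at most the sum of all the other $|\lambda(w)|$, because $\sum\lambda=0$. So the normalizing constant lies between $|\lambda(0)|$ and $O(|\lambda(0)|)$, and $\mu_0(0)=\Omega(1)$.

Using $e^z-1\le ze^z$ and $j^2\le2|j^2-2|$, either distribution satisfies
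$$E[e^{w/4d}-1]\le\frac1d+\frac2d\sum_{j\ge1}e^{-j^2/4d}\le\frac5{\sqrt d}.$$
The last claim holds because $d^{-2(d+1)}\le|\lambda(w)|\le1$. □

**Lemma 7** *If there is a scheme with exponent $\gamma\in(0,1]$, then there is one with exponent $\gamma'=2\gamma/3$.*

**Proof:** Pad so that $R$ is a power of two. Choose powers of two $d=\Theta(M^{\gamma'})$ and $L=\Theta(\log^2M)$, and put $P=RL$. Let $W$ be the least power of two with
$$W\ge L(P\sqrt d+kd^2),$$
and put $Q=Pd^2/W$. Then
$$kd=M^{2-2\gamma'+o(1)},\qquad W=M^{2-\gamma'+o(1)},\qquad Q=M^{\gamma+o(1)}.$$
In particular $Q$ is an integer greater than 1.

*The encoding.* Given $x\in\{0,1\}^R$, assign $L$ cells to each coordinate $i$. Give each of these cells $r$ an independent weight $w_r$ drawn from $\mu_{x_i}$. Now fill $WL$ slots independently. For each slot make $Q$ trials. A trial picks one of the $P$ cells uniformly and accepts it with probability $w_r/d^2$. The slot records the first accepted cell, or a blank if there is none.

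The list of slots occupies $R'=WL(1+\log P)=M^{2-\gamma'+o(1)}$ bits. Let $p'_b$ be its distribution when $x$ is drawn from $p_b$.

Put $\sigma=\sum_rw_r/W$. Given the weights, a trial accepts with probability $\sigma/Q$, so each slot satisfies
$$\Pr[\text{blank}]=(1-\sigma/Q)^Q,\qquad
\Pr[r]=\frac{w_r}{W}\cdot\frac{1-(1-\sigma/Q)^Q}{\sigma}. \tag{6}$$
The last fraction is a polynomial in $\sigma$. For every $x$, Lemma 6 and Markov's inequality give
$$\Pr[\sigma>1]\le\exp\Big(\frac{5P}{\sqrt d}-\frac W{4d}\Big)\le e^{-Lkd/4}. \tag{7}$$

*Decoding.* Declare $x_i=1$ exactly when all $L$ cells of $i$ appear in the list, and then apply $F$. This adds a constant to the depth. If $x_i=0$, one of its cells has weight zero, and so never appears, except with probability $e^{-\Omega(L)}$. If $x_i=1$, all its cells have positive weight. When $\sigma\le1$, (6) shows that such a cell fills a given slot with probability at least $1/(3W)$, so it is absent with probability at most $e^{-L/3}$. With (7), all of $x$ is recovered except with probability $M^{-\omega(1)}$.

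*Near agreement of marginals.* Let $K=\lfloor kd/L\rfloor$ and $J=\lfloor kd/2\rfloor$. Fix $K$ slots and an outcome for each. By (6), the probability of these outcomes given the weights is a product of at most $K$ factors $w_r/W$ and of $K$ polynomials in $\sigma$. In each of these polynomials the coefficient of $\sigma^j$ has magnitude at most $1/j!$. In their product it therefore has magnitude at most $K^j/j!$.

Delete the powers of $\sigma$ above $J$. What remains is a polynomial $g(w)$ of degree at most $K+J\le kd$. Since $J\ge2eK$, when $\sigma\le1$ the deletion changes the probability by at most
$$\sum_{j>J}(eK/j)^j\le2^{-J}.$$
For arbitrary weights we have $\sigma\le Q$, so $|g(w)|\le e^KQ^{K+J}=2^{O(kd\log M)}$. By (7), the event $\sigma>1$ contributes at most a further $2^{-J}$ to the expected error. Thus, for every $x$, the probability of the outcomes is within $2\cdot2^{-J}$ of $E[g(w)\mid x]$.

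The expectation of a monomial of $g$ depends on $x_i$ only if some cell of $i$ has exponent greater than $d$. This happens for fewer than $k$ coordinates $i$. Hence $E[g(w)]$ is the same under $p_0$ and $p_1$, and the probabilities of the outcomes under $p'_0$ and $p'_1$ differ by at most $4\cdot2^{-J}$.

*Exact agreement.* We remove the remaining discrepancy by a Fourier correction, as in [AGM03]. Put
$$h=\sum_{1\le|A|\le K}\big(E_{p'_1}[\chi_A]-E_{p'_0}[\chi_A]\big)\chi_A .$$
Each $\chi_A$ here depends on at most $K$ slots, so everywhere
$$|h|\le4(R'+1)^K(P+1)^K2^{-J}=M^{-\omega(1)}.$$
Let $\eta=\Theta(M^{-10})$ be a power of $1/2$, so that $|h|\le\eta^2$. Define
$$p''_0=(1-\eta)p'_0+\big(\eta+(1-\eta)h\big)U,\qquad p''_1=(1-\eta)p'_1+\eta U .$$
These are probability distributions. They give the same mean to every $\chi_A$ with $|A|\le K$, so they have the same marginals on every $K=M^{2-2\gamma'+o(1)}$ coordinates. The decoder errs under each with probability at most $\epsilon+\eta+M^{-\omega(1)}$.

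*Generation.* Round $\mu_0$ and $\mu_1$ to polynomially many binary places, so that each probability retains a fraction $1-\eta/P$ of its value. Lemma 6 permits this. A weight is then drawn by comparing a uniform integer with fixed thresholds. The trials, and the selection of the first accepted one, also take constant depth and polynomial size.

Applying this encoding to $q_b$ gives an AC⁰ distribution $q'_b\ge(1-\epsilon)(1-\eta)p'_b$. Finally $q''_b=(1-\eta)q'_b+\eta U$ is an AC⁰ distribution, and $|h|\le\eta^2$ gives $q''_b\ge(1-\epsilon)(1-\eta)p''_b$. So $p''_b$ and $q''_b$ form the required scheme. □

**Theorem 4** *For every fixed $\delta>0$ and all large $n$, there is an AC⁰ distribution on $\{0,1\}^n$ under which some AC⁰ function is $(n^{1-\delta},\theta,1/n)$-flat. The depths of the two circuits depend on $\delta$.*

**Proof:** A constant number of applications of Lemma 7 gives a scheme with exponent $0<\gamma<\delta$. Take $M=\lfloor\sqrt n\rfloor$. Then $R\le n$, $k\ge n^{1-\delta}$, and $\epsilon=O(n^{-5})$. Pad to $n$ bits. Choose $b=0$ with probability $(1+\theta)/2$ and $b=1$ otherwise, and let $p$ and $q$ be the resulting mixtures of the $p_b$ and of the $q_b$. Apply Lemma 4 with $t=(-1)^b$ and $f=(-1)^F$. □

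By (3), with a small $\theta>0$ the algorithm proposed in [FJS91] has error close to $1/2$ on this distribution at every degree up to $n^{1-\delta}$, once its estimate of the projection is accurate.

## 7 COMPARISON WITH THE POSITIVE RESULTS

The analysis of [CGMV26] assumes a Poincaré inequality for single-site updates which holds after any set of variables has been fixed. The distribution of Section 3 satisfies a Poincaré inequality for updates of two adjacent blocks, with no variables fixed. Indeed, the Efron–Stein inequality for the independent pairs $(y_v,u_v)$ gives, for every $g$,
$${\rm Var}(g)\le\sum_vE\Big[{\rm Var}\big(g\ \big|\ X_w,\ w\notin\{v,{\rm parent}(v)\}\big)\Big].$$
By Theorem 1, an inequality of this weaker kind does not imply low-degree approximation, even together with exact independence of non-adjacent sets.

The indirect algorithm of [FJS91] inverts the generator and learns over its uniform inputs. Suppose a randomized map sends a sample of $q$ to a uniform preimage under an AC⁰ generator, and that for fixed coins each bit of the preimage is a polynomial of degree at most $D$. Composing with the approximation of [LMN89], and averaging over the coins, approximates every AC⁰ function under $q$ to constant error in degree $D\log^{O(1)}n$. For the distribution of Theorem 2, every such inverse therefore has $D\ge n^{1/3}/\log^{O(1)}n$.

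## 8 OPEN QUESTIONS

For dependency graphs of degree three, the degree required in the worst case lies between roughly $n^{1/3}$ and $n$. What is the true exponent? The amplification of Section 6 does not preserve locality, since every slot depends on every weight.

In the generator of Theorem 1, each output bit depends on $O(\log n)$ random bits and each random bit affects $O(\log n)$ outputs. Can both numbers be made constant?

Our targets are easy to learn for anyone who knows the construction and computes the missing residue. Is there a general way to discover such features from examples, and so to learn AC⁰ in quasi-polynomial time under every distribution with a bounded-degree dependency graph?
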